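# THE LIMITS OF SUB-ADDITIVITY FOR TASK COMPLEXITY ON INDEPENDENT PIXELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which laws govern the cost of solving several tasks on the same input? If cost is the smallest expected number of queries, it is known to be monotone and sub-additive. We study how much more is true when pixels are independent, labels are deterministic and each query reads one pixel. First, every monotone sub-additive function that is at least one on nonempty sets of tasks is a limit of joint complexities, with no rescaling. Second, if two tasks share a binary label that $h$ queries cannot predict with accuracy above $3/4$, then solving them together saves $\Omega(\log h)$ queries. Our main construction shows that this logarithm is sharp. For three tasks on uniform binary pixels and all large $M$, it realizes $M$ times any fixed positive, monotone, sub-additive function within $O(\log M)$ queries. Its labels remain hard to guess until almost the whole budget is spent. For any fixed number of tasks the error is at most $\sqrt M$. Finally, for $k\ge 3$ tasks with hard labels, one explicit function forces an error of order $\min\{2^k/\sqrt k,\,M^{1/3}\}$. The optimal error for fixed $k\ge4$ remains open.

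## 1 INTRODUCTION

Tasks posed on the same image often share work, since a measurement made for one may help with another. How much must be shared? Can three tasks share everything in pairs and still be expensive together? Anyone who wants to infer the relatedness of tasks from their complexities needs to know which patterns are possible.

The paper *Quantifying Task Complexity through Generalized Information Measures* (henceforth QTC) measures a task by $C_Q(X;Y)$, the least expected number of queries from a set $Q$ that determine the posterior of $Y$. Its Proposition 2 shows that

$$C_Q(X;Y_1,Y_2)\le C_Q(X;Y_1)+C_Q(X;Y_2) \tag{1}$$

when the labels are conditionally independent given $X$, and the authors suggest using this in transfer learning. There is reason to hope for more than (1). With deterministic labels and all binary queries, $C_Q$ is within one bit of entropy, which also obeys submodularity and Shearer's inequality. For worst-case decision tree depth, Drucker (2009) showed that every positive, monotone, sub-additive function occurs after rescaling and up to a factor $1\pm\epsilon$. His lower bounds come from an adversary, however. They do not address expected cost under a fixed distribution, or prediction with errors.

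In this work, we ask how far (1) can be improved when the pixels are independent, the labels are deterministic and each query reads one pixel.

- **Arbitrary labels:** We determine the closure of the set of joint complexities exactly, for every number of non-constant labels. Monotonicity, sub-additivity and the need for at least one query are the only constraints.

- **A shared hard label:** If two tasks share a binary label that is hard to predict with $h$ queries, then (1) improves by $\Omega(\log h)$. This order is optimal.

- **All labels hard:** For three tasks, every positive, monotone, sub-additive function occurs at large scale $M$ within an additive $O(\log M)$, which is optimal. For any fixed number of tasks it occurs within $\sqrt M$. The pixels are uniform bits, and allowing prediction errors saves almost nothing.

Section 2 treats arbitrary labels and section 3 treats hard labels. Section 4 considers the overlapping patch queries used in the experiments of QTC. The propositions are proved in the appendix.

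## 2 CHARACTERIZING JOINT TASK COMPLEXITY

Let $X=(X_1,\dots,X_n)$ have independent coordinates, called pixels. Each takes finitely many values, all with positive probability. A pixel is *fair* if it is a uniform bit. A *label* is a function of $X$. Until section 4, a query reads one pixel.

**Defining encoders and their overlap.** An encoder $E$ is a decision tree that never repeats a query. We write $R_E$ for the random set of queries it asks on $X$. It is *sufficient* for a label $Z$ if $Z$ is constant on each leaf. The complexity of QTC is then

$$C(Z)=\min\{\mathbb E|R_E| : E\text{ is sufficient for }Z\}.$$

The *overlap* of two encoders is $\operatorname{ov}(E,E')=\mathbb E|R_E\cap R_{E'}|$. Running optimal encoders $E_1,E_2$ for $Z_1,Z_2$ in turn, and reusing answers, gives

$$C(Z_1,Z_2)\le C(Z_1)+C(Z_2)-\operatorname{ov}(E_1,E_2). \tag{2}$$

**Defining the profile.** Given labels $Y_1,\dots,Y_k$ and $S\subseteq[k]$, let $Y_S=(Y_i)_{i\in S}$. The *profile* of the labels is the map $S\mapsto C(Y_S)$. Call a set function $c$ on $[k]$ *admissible* if:

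1. $c(\emptyset)=0$, and $c(S)>0$ otherwise. *(positivity)*
2. $c(S)\le c(T)$ whenever $S\subseteq T$. *(monotonicity)*
3. $c(S\cup T)\le c(S)+c(T)$. *(sub-additivity)*

We use the last two conditions in the form

$$\sum_{T\in\mathcal C}c(T)\ge c(S)\quad\text{whenever the family }\mathcal C\text{ covers }S. \tag{3}$$

**Proposition 1.** *The closure of the set of profiles of $k$ non-constant labels on independent pixels is exactly the set of admissible $c$ with $c(\{i\})\ge1$ for all $i$. Every such $c$ is a limit of profiles of conjunctions of independent, possibly biased, bits.*

The proof is in Appendix A.1. The listed conditions remain necessary for any distribution and any sufficient query set, as long as the labels are conditionally independent given $X$ and have nonzero complexity. Indeed, a code sufficient for $Y_T$ is sufficient for $Y_S$ when $S\subseteq T$, and (1) then gives sub-additivity. Proposition 1 therefore describes the closure in that generality too.

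**Connection with worst-case depth.** The following function will be our running example:

$$c_k(S)=\begin{cases}1,&1\le|S|\le\lceil k/2\rceil,\\ 2,&|S|>\lceil k/2\rceil,\end{cases}\qquad c_k(\emptyset)=0.$$

It is admissible. Drucker (2009) observed that $c_3$ is not a worst-case profile of Boolean functions. Since depth is an integer, it is not a limit of such profiles either. For expected cost, Proposition 1 removes this obstruction.

## 3 TASKS WHOSE LABELS ARE HARD TO PREDICT

The labels behind Proposition 1 are almost always zero, so they are costly to certify but easy to guess. To exclude such labels, call $Z$ **$(h,\delta)$-hard** if no encoder that always asks at most $h$ queries can guess $Z$ with probability above $\frac12+\delta$. Randomized encoders do no better, because their randomness can be fixed.

### 3.1 A Logarithmic Improvement of Sub-additivity

**Proposition 2.** *There is a universal $\kappa>0$ with the following property. Let $Z_1,Z_2$ be labels on independent pixels, each of which determines a binary label $W$. If $W$ is $(h,\frac14)$-hard with $h\ge1$, then*

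$$C(Z_1,Z_2)\le C(Z_1)+C(Z_2)-\kappa\log h.$$

The saving thus grows without bound even though $W$ is a single bit. The proposition is a short consequence of a theorem of Hatami (2009); see Appendix A.2.

Independence is needed. Let $(A,B)$ be uniform over pairs of $n$-bit strings with equal parity. Then $C(A)=C(B)=n$ and $C(A,B)=2n-1$, although the common parity is $(n-1,0)$-hard.

### 3.2 Realizing Every Profile with Hard Labels

Our main result, proved in Appendix A.3, limits every further improvement.

**Proposition 3.** *Fix an admissible $c$ on $[k]$ and $\gamma\in(0,\frac14]$. For all sufficiently large $M$ there are binary labels $Y_1,\dots,Y_k$ on fair pixels such that, for every nonempty $S$:*

1. *$|C(Y_S)-Mc(S)|$ is $O_{c,\gamma}(\log M)$ if $k\le3$, and at most $\sqrt M$ for any $k$. (prescribed complexity)*
2. *$Y_S$ is $\big((1-\gamma)Mc(S),\gamma\big)$-hard. (hardness of prediction)*

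Take $c=c_3$, $Z_1=(Y_1,Y_2)$ and $Z_2=(Y_1,Y_3)$. The shared label $Y_1$ is hard for $(1-\gamma)M$ queries, yet the saving in (1) is only $O(\log M)$. So Proposition 2 is sharp up to the value of $\kappa$.

In this example each pair of labels costs about $M$ queries. An analogue of Shearer's inequality would bound the cost of all three by about $3M/2$. In fact, even guessing all three with probability above $\frac12+\gamma$ takes nearly $2M$ queries.

### 3.3 Lower Bounds on the Additive Error

**Proposition 4.** *Let $k\ge3$ and $m_k=\binom{k-1}{\lceil k/2\rceil-1}$. Suppose labels on independent pixels satisfy $|C(Y_S)-Mc_k(S)|\le\Delta$ for all $S$, and $Y_1$ is binary and $(h,\frac14)$-hard with $h\ge1$. Then*

$$\Delta\ge\max\Big\{\frac{\kappa}{3}\log h,\ \frac1{48}\min\{m_k,h^{1/3}\}\Big\}.$$

See Appendix A.4 for the proof. With $h=(1-\gamma)M$, the first term shows that the best error for $c_3$ in Proposition 3 is $\Theta(\log M)$. Since $m_k=\Theta(2^k/\sqrt k)$, the second term rules out a general bound of the form $\operatorname{poly}(k)\log M$ valid whenever $M\ge 2^k$, even for profiles with values in $\{1,2\}$.

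## 4 CASE STUDY: OVERLAPPING PATCH QUERIES

Suppose now that a query reveals any $3\times3$ patch of an image with independent pixels, and that complexity and hardness count patches.

**The constructions carry over.** Place the pixels of a construction three positions apart, and fill the rest of the image with fair background pixels. A patch then contains at most one relevant pixel. Every pixel encoder gives a patch encoder of the same cost. Conversely, once the background is fixed, a patch encoder becomes a pixel encoder of no greater cost. Averaging over backgrounds shows that complexity and hardness are unchanged. Hence Propositions 1 and 3 hold for patch queries.

**The logarithm is still needed for six or more tasks.** Two encoders can now see the same pixel through different patches, so the proof of Proposition 2 does not apply directly. A pixel lies in at most nine patches, however, and $m_k\ge10$ for $k\ge6$. Appendix A.5 uses this to show that the hypotheses of Proposition 4 still force $\Delta=\Omega(\log h)$ when $k\ge6$.

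## 5 CONCLUSION AND RELATED WORK

Sub-additivity cannot be improved for arbitrary labels. For tasks on independent pixels that share a hard label, it improves by a logarithm, and in general by no more. For three hard tasks we found the optimal order of the error in realizing a profile. For fixed $k\ge4$ we did not: the error for $c_k$ lies between $\Omega(\log M)$ and $\sqrt M$.

The closest earlier work is Drucker (2009). We borrow from it the view of an admissible function as a covering cost, and the idea of one "bin" of variables for each set of tasks. What is new here is the characterization without rescaling, the additive error bounds, and hardness of prediction under the uniform distribution. Our cost measure differs from his, and we do not strengthen his theorem for worst-case depth. Direct sum theorems (Jain et al., 2010; Blanc et al., 2024) concern tasks on separate inputs. Köhler-Schindler & Steif (2026) compare expected query cost with other distributional measures of a single function.

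Several other ingredients have precedents. The accounting in Proposition 1 is that of stochastic covering with repeatable items (Goemans & Vondrák, 2006). Our parities of conjunctions are variants of the tribes function (Ben-Or & Linial, 1985). The registers of Lemma A.3.1 adapt the addressing device of cheat sheets (Aaronson et al., 2016), and Lemma A.3.3 is a routine simulation argument. The lower bounds rest on Hatami's (2009) extension of Friedgut's (1998) theorem and on the inequality of O'Donnell et al. (2005). The potential argument in Appendix A.4 follows the pattern of Hatami's proof, with overlap in place of influence.

## REFERENCES

*Quantifying Task Complexity through Generalized Information Measures.* Manuscript, cited as QTC.

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

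G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. A strong direct sum theorem for distributional query complexity. arXiv:2405.16340, 2024.

A. Drucker. Multitask efficiencies in the decision tree model. *CCC*, 2009. arXiv:0808.2662.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1):27–35, 1998.

M. Goemans and J. Vondrák. Stochastic covering and adaptivity. *LATIN*, 2006.

H. Hatami. Decision trees and influences of variables over product probability spaces. *Combinatorics, Probability and Computing*, 2009. arXiv:math/0612405.

R. Jain, H. Klauck, and M. Santha. Optimal direct sum results for deterministic and randomized decision tree complexity. arXiv:1004.0105, 2010.

L. Köhler-Schindler and J. Steif. A study of distributional complexity measures for Boolean functions. *ACM Transactions on Computation Theory*, 2026.

R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005. arXiv:cs/0508071.

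# A APPENDIX

Throughout, $S,T,T'$ denote nonempty subsets of $[k]$. We often use the fact that, given a leaf of an encoder, the unread pixels are independent and keep their original distributions.

## A.1 PROOF OF PROPOSITION 1

Profiles of non-constant labels are monotone, sub-additive and at least one on nonempty sets. These conditions are closed, which gives one inclusion.

For the other, we may assume $c(T)>1$ for all $T$, since $c$ is the limit of $(1+\epsilon)c$. For each $T$ create a *bin* of $L$ bits, each equal to zero with probability $1/c(T)$. Let $Y_i$ be the conjunction of all bits in all bins $T\ni i$. Fix $S$, and let $\theta=(1-1/c(S))^L$ be the probability that bin $S$ has no zero.

*Upper bound.* Read bin $S$ until a zero appears, which shows that all labels in $S$ are zero. If none appears, read everything. Thus $C(Y_S)\le c(S)+2^kL\theta$.

*Lower bound.* Fix a sufficient encoder, and let $N_T$ be the number of zeros it sees in bin $T$. Given the past, each query to that bin shows a zero with probability $1/c(T)$. The expected total number of queries is therefore $\mathbb E\sum_Tc(T)N_T$.

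Suppose bin $S$ contains a zero. For each $i\in S$ the encoder must see a zero in some bin $T\ni i$, since otherwise setting all unread bits to one would change $Y_i$. The sets with $N_T\ge1$ then cover $S$, and (3) gives $\sum_Tc(T)N_T\ge c(S)$. Thus $C(Y_S)\ge(1-\theta)c(S)$.

Both bounds tend to $c(S)$ as $L\to\infty$. $\square$

## A.2 PROOF OF PROPOSITION 2

Pixel $j$ is *pivotal* for $W$ at $x$ if changing $x_j$ alone can change $W$. Let $I(W)$ be the expected number of pivotal pixels. We use the following result.

**Theorem** (Hatami, 2009, Theorem 3.3). *There is a universal $K$ such that, for every $\epsilon>0$, a measurable $f:[0,1]^n\to\{0,1\}$ agrees outside a set of measure at most $\epsilon$ with a decision tree of depth at most $\exp(KI(f)/\epsilon^2)$.*

(The 2026 erratum to that paper concerns a different theorem.) Write each $X_j$ as a function of a uniform $U_j\in[0,1]$. This preserves $I(W)$. A query to $U_j$ can be simulated by reading $X_j$ and drawing $U_j$ from its conditional distribution. With $\epsilon=1/5$, we obtain an encoder that guesses $W$ with probability at least $4/5$ using at most $\exp(25KI(W))$ queries. Hardness then gives

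$$I(W)\ge\kappa\log h,\qquad \kappa=1/(25K). \tag{4}$$

An encoder sufficient for $Z_1$ or $Z_2$ is sufficient for $W$, so it reads every pivotal pixel. Hence $\operatorname{ov}(E_1,E_2)\ge I(W)$, and (2) finishes the proof. $\square$

## A.3 PROOF OF PROPOSITION 3

Section A.3.1 reduces the problem to finding hard labels with cheap encoders of small overlap. Section A.3.2 builds hard labels with cheap encoders. Sections A.3.3 and A.3.4 make the overlap small. We set $\eta=\gamma/6$, and implied constants may depend on $c$ and $\gamma$.

### A.3.1 From small overlap to a prescribed profile

**Lemma A.3.1.** *Let $F_1,\dots,F_k$ be binary labels on fair pixels, and let $E_T$ be sufficient for $F_T$ for each $T$. Put*

$$e=\max_T\mathbb E\big(|R_{E_T}|-Mc(T)\big)^+,\qquad \omega=\sum_{\{T,T'\}}\operatorname{ov}(E_T,E_{T'}),$$

*where the sum is over pairs that are incomparable under inclusion. After adding fair pixels, there are binary labels $Y_i$ with $\Pr(Y_{[k]}\ne F_{[k]})\le\eta$ and*

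$$Mc(S)-\omega\le C(Y_S)\le Mc(S)+e+4\quad\text{for all }S.$$

*Proof.* Let $b_T=\lceil Mc(T)\rceil$. Define an encoder $P_T$ that asks exactly $b_T$ queries. It follows $E_T$, stopping early if necessary. If $E_T$ ends too soon, it continues with new pixels reserved for $T$. Let $R_T$ be the set it reads and $a_T\in\{0,1\}^{b_T}$ its string of answers. For $T\ne T'$ we have $R_T\cap R_{T'}\subseteq R_{E_T}\cap R_{E_{T'}}$.

For every $T$ and every $a\in\{0,1\}^{b_T}$, add a *register* $(T,a)$ of $L$ new pixels. Call $(T,a_T)$ the *active* register of $T$, and let $s_T$ be the conjunction of its pixels. Define

$$Y_i=F_i\oplus\bigwedge_{T\ni i}s_T.$$

Choose $L$ so large that $k2^{-L}\le\eta$ and $2^{-L}\sum_T(b_T+L)\le1$. The first condition gives $\Pr(Y_{[k]}\ne F_{[k]})\le\eta$.

*Upper bound.* Run both $E_S$ and $P_S$, at expected cost at most $b_S+e$. Read the active register of $S$ until a zero appears, at expected cost at most 2. If one appears, then $Y_S=F_S$. Otherwise run every $P_T$ and read every active register, which adds at most 1 to the expected cost.

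*Lower bound.* Fix an encoder sufficient for $Y_S$. Call a register *touched* if the encoder reads one of its pixels. Let $d$ be the number of touched registers, and let $\mathcal C$ be the family of sets whose active register is touched.

The family $\mathcal C$ covers $S$. Otherwise, for some $i\in S$, the active registers of all $T\ni i$ would be unread. Changing only those registers could change $Y_i$ without changing the leaf.

Let $u_T$ be the number of pixels in $R_T$ that the encoder does not read. Condition on a leaf, and consider a touched register $(T,a)$. The event $a_T=a$ prescribes the values of $b_T$ specific pixels. If $u$ of them are unread, this event has conditional probability $0$ or $2^{-u}$, and on it $u_T=u$. Since $u2^{-u}\le1$, summing over touched registers gives

$$\mathbb E\sum_{T\in\mathcal C}u_T\le\mathbb E\,d. \tag{5}$$

Let $\mathcal C'\subseteq\mathcal C$ be a minimal cover of $S$. Its members are pairwise incomparable. The sets $R_T$ contain no register pixels, so the number of queries is at least

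$$d+\Big|\bigcup_{T\in\mathcal C'}R_T\Big|-\sum_{T\in\mathcal C}u_T\ \ge\ \Big(d-\sum_{T\in\mathcal C}u_T\Big)+\sum_{T\in\mathcal C'}b_T-\sum_{\{T,T'\}\subseteq\mathcal C'}|R_T\cap R_{T'}|.$$

By (5) and (3), the expectation of the right side is at least $Mc(S)-\omega$. $\square$

The added pixels are independent of $F_{[k]}$. So if $F_S$ is $(h,\delta)$-hard, then $Y_S$ is $(h,\delta+\eta)$-hard. It therefore suffices to find labels with every $F_S$ being $((1-\gamma)Mc(S),\eta)$-hard, together with encoders for which $e=o(1)$ and $\omega$ is small.

### A.3.2 Hard labels with cheap encoders

Let $c_{\min}=\min_Tc(T)$. Choose an integer $q\ge2$ with $(2k+1)\sum_Tc(T)/q<\eta c_{\min}$. For a parameter $A$, put $n_T=\lceil Ac(T)\rceil$ and $U=\sum_Tn_T$. Let $p_T$ be the probability that the sum of $n_T$ fair bits is divisible by $q$. As $A\to\infty$ we have $p_T\to1/q$. We can therefore fix $A$ such that

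$$n_T+(2k+1)Up_T\le(1+\eta)Ac(T)\ \text{ for all }T,\qquad 2^kq\le\eta Ac_{\min}. \tag{6}$$

The numbers $q,A,U$ are now constants. The construction has two further parameters, $N\ge1$ and $w\ge0$. It consists of $N$ disjoint *cells* of fair pixels. Each cell contains:

- for each $T$, a *bin* of $n_T$ pixels, which is *on* if its sum is divisible by $q$;
- for each task $i$, a *chain* of $w$ blocks of $U$ pixels each, where a block is *on* if its sum is odd.

A cell *fires for $i$* if all bins $T\ni i$ and all blocks of chain $i$ are on. Let $F_i$ be the parity of the number of cells that fire for $i$.

The encoder $E_T$ treats each cell as follows.

1. Read bin $T$. If it is off, move to the next cell.
2. For each $i\in T$, read chain $i$ block by block from a prescribed end, stopping at the first block that is off.
3. If one of these chains has no block that is off, read all bins of the cell.

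This encoder is sufficient for $F_T$. Its cost in one cell is at most $(1+kw)U$, and has mean at most $n_T+p_T(2kU+U)$. By (6) and Hoeffding's inequality,

$$\Pr\big(|R_{E_T}|>(1+2\eta)NAc(T)\big)\le\exp\big(-\Omega(N/(1+w)^2)\big). \tag{7}$$

**Lemma A.3.2.** *The label $F_S$ is $\big((1-2\eta)NAc(S),\ \exp(-\eta Np/k)\big)$-hard, where $p=2^{-w-q2^k}$.*

*Proof.* Fix a leaf of an encoder with this budget. Call a cell *light* if fewer than $(1-\eta)Ac(S)$ of its pixels were read. Since $(1-2\eta)/(1-\eta)\le1-\eta$, at least $\eta N$ cells are light.

In a light cell no block is fully read, because $U\ge Ac(S)$. Also, the bins with fewer than $q$ unread pixels do not cover $S$. If they did, (3) and (6) would give at least $Ac(S)-2^kq\ge(1-\eta)Ac(S)$ read pixels. So for some $i\in S$, every bin $T\ni i$ has at least $q$ unread pixels.

Such a bin is on with conditional probability at least $2^{-q}$, because $q$ bits can produce every residue. It is on with conditional probability at most $\frac12$, because flipping one bit changes the residue. The cell therefore fires for $i$ with conditional probability in $[p,\frac12]$.

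One index $i\in S$ serves in this way for at least $\eta N/k$ light cells. The cells are conditionally independent, so

$$\big|\mathbb E[(-1)^{F_i}\mid\text{leaf}]\big|\le(1-2p)^{\eta N/k}\le\exp(-\eta Np/k).$$

A correct guess of $F_S$ at this leaf includes a correct guess of $F_i$. $\square$

### A.3.3 At most three tasks

Choose a constant $\Lambda$ with $\exp(-\eta\Lambda2^{-q2^k}/k)\le\eta$, and set

$$N=\Big\lfloor\frac{M}{(1+2\eta)A}\Big\rfloor,\qquad w=\lfloor\log_2(N/\Lambda)\rfloor.$$

Then $\Lambda\le N2^{-w}<2\Lambda$. For large $M$, Lemma A.3.2 shows that $F_S$ is $((1-\gamma)Mc(S),\eta)$-hard. There are $O(M\log M)$ pixels, so (7) gives $e=o(1)$.

When $k=3$, each task $i$ lies in exactly two sets of size two. We let their encoders read chain $i$ from opposite ends. All other ends are chosen arbitrarily.

Let $T,T'$ be incomparable, and consider one cell. The two encoders share a bin pixel only if one of them reads all bins in step 3. This requires a chain to be entirely on, which has probability at most $3\cdot2^{-w}$.

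They both visit chain $i$ only if $i\in T\cap T'$. For $k\le3$, this forces $T$ and $T'$ to be the two sets of size two containing $i$, so they start from opposite ends. They then share a given block only if the other $w-1$ blocks are on. Consequently

$$\operatorname{ov}(E_T,E_{T'})\le NU(3+2w)2^{-w}=O(\log M).$$

Lemma A.3.1 now proves the proposition for $k\le3$.

### A.3.4 Any number of tasks

A chain has only two ends. To separate more encoders, we replace each pixel by a bit that can be computed in many ways with little overlap.

For a label $F$ on $n$ fair pixels and a binary label $g$, let $F\circ g$ be $F$ applied to the values of $g$ on $n$ disjoint groups of fair pixels. Given sufficient encoders $E$ for $F$ and $G$ for $g$, let $E\circ G$ run $G$ on a group whenever $E$ asks for its value. We call $g$ *balanced* if $\Pr(g=1)=\frac12$.

**Lemma A.3.3.** *Let $g$ be balanced, and let $d,h>0$.*

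1. *$\operatorname{ov}(E\circ G,E'\circ G')=\operatorname{ov}(E,E')\operatorname{ov}(G,G')$.*
2. *If $F$ is $(d,\delta)$-hard and $g$ is $(h,\delta')$-hard, then $F\circ g$ is $(dh,\delta+n\delta')$-hard.*

*Proof.* Whether a decision tree reads coordinate $j$ does not depend on the value of that coordinate. The event that both outer encoders ask for group $j$ is thus independent of that group. Summing over $j$ proves the first claim.

For the second, generate each group while the encoder runs. Answer its first $\lfloor h\rfloor$ queries with fair bits. At the next query to the group, or after the encoder has made its guess, draw $z_j$ from the conditional distribution of $g$ given these answers. Then draw the remaining pixels conditionally on the answers and on $g=z_j$. This reproduces the true distribution.

Call a group *idealized* if $z_j$ is instead a fresh fair bit. If this bit is inconsistent with the answers, fill in the remaining pixels by any fixed rule.

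Idealize the groups one at a time. With the randomness of all other groups fixed, the initial answers in group $j$ form a leaf of a tree of depth at most $h$. Idealizing the group changes the distribution of the pair (leaf, $z_j$) by

$$\mathbb E\big|\Pr(g=1\mid\text{leaf})-\tfrac12\big|\le\delta'$$

in total variation. Everything afterwards is generated from this pair by the same rule. So the probability of guessing $F(z)$ changes by at most $n\delta'$ in total.

When all groups are idealized, $z$ is uniform. Moreover, $z_j$ is inspected before the guess only if group $j$ receives more than $h$ queries, which happens for at most $d$ groups. The guess is then correct with probability at most $\frac12+\delta$. $\square$

Call a quantity *negligible* if it decays faster than every inverse power of the growing parameter. Let $\ell=2^k-1$.

**Lemma A.3.4.** *For all large $B$, there is a balanced label $g$ on $B^{O(1)}$ fair pixels, with sufficient encoders $G_T$, such that:*

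1. *each $G_T$ asks more than $B$ queries with negligible probability;*
2. *$g$ is $((1-\eta)B,\delta)$-hard with $\delta$ negligible;*
3. *$\operatorname{ov}(G_T,G_{T'})\le B^{1/2-1/(2\ell)+o(1)}$ whenever $T\ne T'$.*

*Proof.* Fix $\zeta\in(0,1)$ with $((2-\zeta)/(2+\zeta))^\ell>1-\eta$. Put $r=\lfloor B^{1/\ell}/(2+\zeta)\rfloor$ and $v=\lfloor\log_2(r/\log^2r)\rfloor$. Consider the balanced function

$$\phi(x)=x_0\oplus\bigoplus_{a=1}^r\ \bigwedge_{b=1}^v x_{ab}.$$

The *left scan* reads $x_0$, and then reads each row $a$ from the left until it sees a zero or the row ends. The *right scan* is defined symmetrically. Each has mean cost at most $2r+1$. By Hoeffding's inequality, each costs more than $(2+\zeta)r$ with negligible probability. Both read $x_{ab}$ exactly when the rest of its row consists of ones. Their overlap is therefore $1+rv2^{1-v}=O(\log^3r)$.

Consider any encoder that asks at most $(2-\zeta)r$ queries. Its answers are successive fair bits, so it sees at most $(1-\zeta/4)r$ zeros except with negligible probability. It reads at most $2r/v$ rows completely. For large $r$, this leaves at least $\zeta r/8$ rows that show no zero and are not fully read. Each of their conjunctions has conditional mean in $[2^{-v},\frac12]$. At such a leaf,

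$$\big|\mathbb E[(-1)^\phi\mid\text{leaf}]\big|\le(1-2^{1-v})^{\zeta r/8}=\exp(-\Omega(\log^2r)).$$

Thus $\phi$ is $((2-\zeta)r,\delta_0)$-hard with $\delta_0$ negligible.

Let $g=\phi\circ\dots\circ\phi$ with $\ell$ levels. Lemma A.3.3 gives claim 2, since $((2-\zeta)r)^\ell\ge(1-\eta)B$ for large $B$.

We choose the scans according to the Hadamard code. Index the levels by the nonempty sets $V\subseteq[k]$. At level $V$, let $G_T$ use the left scan if $|T\cap V|$ is even and the right scan otherwise. Every copy of $\phi$ has independent fair inputs. By a union bound over the $r^{O(1)}$ copies, all scans cost at most $(2+\zeta)r$ except with negligible probability. This gives claim 1.

Distinct sets $T,T'$ use the same scan at exactly $2^{k-1}-1=(\ell-1)/2$ levels. By Lemma A.3.3, their overlap is at most $(2r+1)^{(\ell-1)/2}(\log r)^{O(1)}$, which is claim 3. $\square$

To finish, use the construction of section A.3.2 with $w=0$ and $N=\lceil\log^2M\rceil$. Apply Lemma A.3.4 with $B=M/((1+2\eta)NA)$. Take the labels $F_i\circ g$ and the encoders $E_T\circ G_T$.

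By (7) and claim 1, the encoder for $T$ exceeds $Mc(T)$ queries with negligible probability. There are $M^{O(1)}$ pixels, so $e=o(1)$. By Lemmas A.3.2 and A.3.3, the label $F_S\circ g$ is $(h_S,o(1))$-hard, where

$$h_S=\frac{(1-2\eta)(1-\eta)}{1+2\eta}Mc(S)\ge(1-\gamma)Mc(S).$$

Finally, $\operatorname{ov}(E_T,E_{T'})\le NU$, so

$$\omega\le4^kNU\,B^{1/2-1/(2\ell)+o(1)}=o(\sqrt M).$$

Lemma A.3.1 completes the proof of Proposition 3. $\square$

## A.4 PROOF OF PROPOSITION 4

There are $m=m_k\ge2$ sets of size $\lceil k/2\rceil$ that contain task 1. Choose an optimal encoder for each. The union of any two of these sets has $c_k$-value 2. By (2), every pair of these encoders has overlap at most

$$2(M+\Delta)-(2M-\Delta)=3\Delta.$$

All of them are sufficient for $Y_1$, so they all read its pivotal pixels, and (4) gives $3\Delta\ge\kappa\log h$. The second bound follows from the next lemma with $t=3\Delta$.

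**Lemma A.4.1.** *Let $W$ be an $(h,\frac14)$-hard binary label on independent pixels, with $h\ge1$. If $m\ge2$ encoders are sufficient for $W$ and have pairwise overlaps at most $t$, then $t\ge\frac1{16}\min\{m,h^{1/3}\}$.*

*Proof.* We use Theorem 3.1 of O'Donnell et al. (2005). For a function $f$ on a finite product space and a decision tree computing it, that theorem gives

$$\Pr\big(f(X)\ne f(X')\big)\le\sum_j\Pr(\text{the tree reads }j)\,\Pr\big(f(X)\ne f(X^{(j)})\big). \tag{8}$$

Here $X'$ is an independent copy of $X$, and $X^{(j)}$ is $X$ with coordinate $j$ resampled. For binary $f$, the left side is at least the error of the best constant guess. The last factor is at most the probability that $j$ is pivotal.

Let $\pi_j$ be the fraction of the $m$ encoders that read pixel $j$. For a partial assignment $\rho$ and a pixel $j$ that it leaves free, define

$$a_j=\mathbb E[\pi_j\mid\rho],\qquad b_j=\mathbb E[\pi_j(\pi_j-1/m)\mid\rho]\ge0.$$

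Let $\Phi=\sum_jb_j$ and $\beta=\max_jb_j$, both over free pixels. The quantity $m^2\pi_j(\pi_j-1/m)$ counts ordered pairs of distinct encoders that read $j$. Hence $\Phi\le t$ when $\rho$ is empty.

Convexity gives $b_j\ge a_j(a_j-1/m)$, so $a_j\le1/m+\sqrt\beta$. A pivotal pixel has $\pi_j=1$, so $\Pr(j\text{ is pivotal}\mid\rho)\le2b_j$. Apply (8) to each encoder restricted by $\rho$, and average. The error of the best guess of $W$ given $\rho$ is then at most $2\Phi/m+2\Phi\sqrt\beta$. It is also at most 1, and $\min\{1,y\}\le y^{2/3}$. Therefore

$$\operatorname{err}(\rho)\le2\Phi/m+2\Phi^{2/3}\beta^{1/3}. \tag{9}$$

Now query $X$ adaptively, always reading a free pixel with the largest $b_j$. Let $\rho_s,\Phi_s,\beta_s$ be the values after $s$ queries. Hardness implies $h<n$, so a free pixel exists for every $s\le h$. By the tower property, $\mathbb E\Phi_{s+1}=\mathbb E\Phi_s-\mathbb E\beta_s$. It follows that $\mathbb E\Phi_s\le t$ for all $s$, and that $\mathbb E\beta_s\le t/h$ for some $s\in\{0,\dots,\lfloor h\rfloor\}$. For this $s$, hardness, (9) and Hölder's inequality give

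$$\frac14\le\mathbb E\operatorname{err}(\rho_s)\le\frac{2t}m+2t^{2/3}\Big(\frac th\Big)^{1/3}\le\frac{4t}{\min\{m,h^{1/3}\}}.\qquad\square$$

## A.5 THE LOWER BOUND FOR PATCH QUERIES

Assume the hypotheses of Proposition 4 for patch queries, with $k\ge6$. Inequality (2) holds with overlap counting common patches. As in Appendix A.4, we obtain ten encoders sufficient for $Y_1$ with pairwise overlaps at most $3\Delta$.

If a pixel is pivotal for $Y_1$, each of the ten encoders reads a patch containing it. There are at most nine such patches, so two encoders read the same one. There are 45 pairs of encoders and nine pixels in a patch, which gives $I(Y_1)\le45\cdot9\cdot3\Delta$.

Hardness for patch queries implies hardness for pixel queries. So (4) applies, and $\Delta\ge(\kappa/1215)\log h$. $\square$
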